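# Prescribed cooperation transitions on networks under the degree-normalized Fermi rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of games on networks often find a "social temperature" at which cooperation is largest or smallest. We ask how many such temperatures a network can have and, more generally, which shapes its cooperation–temperature curve can take. We study Fermi imitation with accumulated payoffs normalized by the larger of the two degrees, started from half cooperators placed at random and run until consensus. Fix a game with $T>0$, $R>P$ and $T>S$, such as a Prisoner's Dilemma, Snowdrift or Stag Hunt game, and fix a positive minimum temperature. We prove that every continuous $[0,1]$-valued curve tending to $1/2$ at infinite temperature is uniformly approximated, above that minimum, by the curve of an unweighted, undirected network. Finitely many curves can be approximated by networks that share their degree sequence and degree correlations. Among games with $R\ge S$ and $T\ge P$, the conditions $R>P$ and $T>S$ are also necessary. Where they hold, the boundary between cooperation and defection can approximate any continuous nondecreasing curve in the plane of the rescaled differences $R-P$ and $T-S$. The networks are very large and are built from stars and from trees with graded degrees.

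## I. Introduction

A cooperator pays for a benefit that others enjoy, so imitation of successful individuals might be expected to remove it. Nowak and May [1] showed that cooperators can persist when interactions are local. Much later work uses the Fermi rule [2], in which an effective temperature $\theta$ sets how often a worse strategy is copied.

At both ends of the temperature range the outcome is strongly constrained. At high temperature, or weak selection, Ohtsuki et al. [3] related the success of cooperation to the mean degree. Tarnita et al. [4] showed that the criterion for success is linear in the payoffs, and Allen et al. [5] computed it on arbitrary graphs. At zero temperature, Zhuk et al. [6] and Khalil et al. [7] found that cooperation can jump only on straight lines determined by the degree sequence.

Less is known in between. Szabó, Vukov and Szolnoki [8] observed an optimal noise level on the square lattice. Khalil et al. [7] found numerically that cooperation on random regular graphs can have a maximum or a minimum in $\theta$, and reported abrupt transitions driven by $\theta$. The ranking of strategies can change with the intensity of selection when there are more than two strategies or players [9]. Under constant selection, a graph can switch between amplifying and suppressing as the fitness grows [10, 11]. In related game models, Svoboda and Chatterjee [12] built networks on which rare cooperators take over under strong selection, and Chowdhury [13] built weighted networks that favor cooperation under birth–death updating. To our knowledge, the set of all possible cooperation–temperature curves has not been studied.

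Here we determine this set, up to uniform approximation away from $\theta=0$, for the model of Ref. [7] and every game with $T>0$, $R>P$ and $T>S$. The only constraints are continuity and the value $1/2$ at $\theta=\infty$. A network can therefore have any number of optimal temperatures. Two networks with the same degrees can also reach opposite outcomes throughout a prescribed compact range of positive temperatures.

Several ingredients are known. Hubs stabilized by leaves appear in Ref. [12], and slowly competing domains in Ref. [13]. The reduction of weakly coupled groups to single units goes back at least to Slatkin [14], and the multiplication of a bias along layers to Lieberman, Hauert and Nowak [15]. The new ingredient comes from the normalization used in Ref. [7]. In a tree with graded degrees, it allows the weights of $R-P$ and $T-S$ to be chosen independently. Connections made from such trees can then be combined into Bernstein polynomials.

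Section II defines the model. Section III analyzes the components of the construction, and Sec. IV assembles them into a solvable network. Section V proves the two main theorems, and Sec. VI discusses their scope. The separation of time scales is proved in the Appendix.

## II. Model definition

A network $G$ is a finite, connected, undirected graph with no weights, loops or multiple edges. Node $\sigma$ has degree $k_\sigma$ and holds a cooperator (C, $c_\sigma=1$) or a defector (D, $c_\sigma=0$). The dynamics is that of Ref. [7]:

(i) The number $\mathcal N$ of nodes is even, and $\mathcal N/2$ cooperators are placed uniformly at random.

(ii) Each node accumulates a payoff $g_\sigma$ from all its neighbors. A cooperator receives $R$ from a cooperator and $S$ from a defector. A defector receives $T$ from a cooperator and $P$ from a defector. We always assume $T>0$.

(iii) A uniformly chosen node $\sigma$ picks a uniformly chosen neighbor $\nu$ and copies it with probability
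$$
f\!\left(\frac{g_\nu-g_\sigma}{\theta\,T\max(k_\sigma,k_\nu)}\right),\qquad f(x)=\frac1{1+e^{-x}}. \tag{1}
$$

(iv) Steps (ii) and (iii) are repeated indefinitely.

For $0<\theta\le\infty$ the system reaches consensus almost surely. The mean fraction of cooperators thus tends to the probability of full cooperation, which we denote by $\langle\rho\rangle_G$. This probability is unchanged if each node updates at rate one in continuous time, as we assume from now on.

The parameters enter only through
$$
u=(r,s,t,p)=\beta\,(R,S,T,P),\qquad \beta=\frac1{T\theta}.
$$
Since $\langle\rho\rangle_G$ is obtained from a nonsingular finite linear system, it is continuous in $u$. Exchanging the names C and D replaces $u$ by $\bar u=(p,t,s,r)$, and changes the sign of
$$
y=(y_1,y_2)=(r-p,\;t-s).
$$

Throughout, $u$ ranges over an arbitrary compact set $\Omega\subset\mathbb R^4$ invariant under $u\mapsto\bar u$. All limits and error terms are uniform on $\Omega$. The argument of $f$ in Eq. (1) has modulus at most $2\|u\|_\infty$, so all copying probabilities exceed a constant $f_0>0$ that depends only on $\Omega$.

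## III. Theoretical description

### A. Ordered payoffs

For some games, no network can make the weaker strategy the likelier winner.

**Proposition 1.** *If $\min(r,s)\ge\max(t,p)$, then $\langle\rho\rangle_G\ge1/2$ on every network. If $\max(r,s)\le\min(t,p)$, then $\langle\rho\rangle_G\le1/2$. In particular, $\langle\rho\rangle_G=1/2$ at $\theta=\infty$.*

*Proof.* In the first case, choose $\kappa$ between $\max(t,p)$ and $\min(r,s)$. For neighbors $\sigma,\nu$ put
$$
w_{\sigma\nu}=\frac1{k_\sigma}f\!\left(\frac{\kappa(k_\nu-k_\sigma)}{\max(k_\sigma,k_\nu)}\right).
$$
A defector at $\sigma$ copies a cooperator at $\nu$ at rate at least $w_{\sigma\nu}$. A cooperator at $\sigma$ copies a defector at $\nu$ at rate at most $w_{\sigma\nu}$.

Let $v$ be the stationary law of the random walk with jump rates $w_{\sigma\nu}$. The drift of $\sum_\sigma v_\sigma c_\sigma$ is at least $\sum_{\sigma,\nu}v_\sigma w_{\sigma\nu}(c_\nu-c_\sigma)=0$. The mean of this quantity starts at $1/2$ and tends to $\langle\rho\rangle_G$. The second case follows by exchanging C and D, and both cases apply at $u=0$. ∎

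### B. Links and fluxes

A node of very large degree, almost all of whose neighbors agree with it, acts as a fixed source of its strategy. We model such a node as *pinned*. A pinned node never changes, and it counts as usual in the degrees and payoffs of its neighbors. A free neighbor $\sigma$ copies it at rate $f(r)/k_\sigma$ if it holds C, and at rate $f(p)/k_\sigma$ if it holds D.

A connected graph with at least one pinned node has a unique stationary law. Indeed, let the free nodes, in order of increasing distance from the pinned set, each copy a fixed neighbor one step closer to that set. This leads from every state to the same state. The stationary law is therefore unique and continuous in $u$. It is concentrated on consensus if all pinned nodes agree.

A *link* is a network with two disjoint nonempty sets of *ports*, $\partial_1$ and $\partial_2$. We require that no two ports are adjacent and that some automorphism exchanges the two sets. A *bridge* is a link with exactly two ports, at distance at least three.

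Pin $\partial_1$ to C and $\partial_2$ to D. The *flux* $a(u)$ of the link is the stationary mean number of edges joining $\partial_2$ to cooperators. It is positive, since C can travel along a shortest path from $\partial_1$ to $\partial_2$. By symmetry, the mean number of edges joining $\partial_1$ to defectors is $a(\bar u)$.

### C. Stars

We imitate pinned nodes by attaching many leaves to a hub. Suppose a fraction $x$ of the leaves cooperate. Across an edge to a disagreeing leaf, the odds against the hub are approximately
$$
q_C(x)=e^{-rx-s(1-x)}\quad\text{or}\quad q_D(x)=e^{-tx-p(1-x)},
$$
according to whether it holds C or D. Define
$$
I(x)=\exp\int_0^x(q_C-q_D),\qquad \phi(u)=\Big[I(1)+\int_0^1q_DI\Big]^{-1},
$$
$$
W(x)=\phi\int_0^xq_DI,\qquad U(x)=W(x)+\phi I(x).
$$
These functions are the unique solution of
$$
U'=q_C\,(U-W),\qquad W'=q_D\,(U-W),\qquad W(0)=0,\quad U(1)=1. \tag{2}
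$$
The Appendix shows that $U(x)$ and $W(x)$ are the limiting probabilities that the star settles on C when its hub holds C or D, respectively.

We have $U(0)=\phi(u)$. The pair $1-W(1-x)$, $1-U(1-x)$ solves Eq. (2) for $\bar u$, so $1-W(1)=\phi(\bar u)$. Put
$$
h(u)=f(-p)\,\phi(u),\qquad \psi(u)=\tfrac12\left[U(\tfrac12)+W(\tfrac12)\right].
$$
Both functions are continuous, with $h>0$, $0<\psi<1$ and $\psi(0)=1/2$.

Let $H$ be a network with a nonempty set $Y$ of *hubs* and a disjoint, possibly empty, set $Z$ of pinned nodes. Assume that no two nodes of $Y\cup Z$ are adjacent, and call the other nodes *ordinary*. Let $H_n$ be obtained by attaching $n$ leaves to each hub.

For $\xi\in\{\mathrm C,\mathrm D\}^Y$, let $\pi_\xi$ be the stationary law of the state $\eta$ of the ordinary nodes when the hubs are also pinned, at $\xi$. Let $e_X(\xi)$ be the mean number, under $\pi_\xi$, of neighbors in $H$ that disagree with hub $X$. The *reduced chain* on $\{\mathrm C,\mathrm D\}^Y$ flips $X$ at rate
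$$
h(u)\,e_X(\xi)\quad\text{if }\xi_X=\mathrm D,\qquad h(\bar u)\,e_X(\xi)\quad\text{if }\xi_X=\mathrm C. \tag{3}
$$

**Lemma 1.** *Fix $H$ and let $n\to\infty$.*

*(a) Suppose $Z$ is nonempty and the reduced chain has a unique stationary law $\mu$. Then the stationary law of $(\xi,\eta)$ in $H_n$ converges to $\mu(\xi)\pi_\xi(\eta)$.*

*(b) Suppose $Z$ is empty and the reduced chain can reach a consensus from every state. Let $V(\xi)$ be its probability of ending in full cooperation. Then, along the $n$ for which $H_n$ has even size, $\langle\rho\rangle_{H_n}$ converges to the mean of $V(\xi)$ when the hubs cooperate independently with probability $\psi(u)$.*

The proof is in the Appendix. Equation (3) suggests defining the *bias* of a positive function $a$ on $\Omega$ by
$$
\Lambda_a(u)=\frac{h(u)\,a(u)}{h(\bar u)\,a(\bar u)}.
$$
For a bridge between two hubs, this is the ratio of the rates at which C and D invade across it. It is unchanged when $a$ is multiplied by a constant.

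### D. Graded trees

Fix positive integers $\lambda_1,\dots,\lambda_L$ and put $d_i=\lambda_in$. Take a rooted tree with levels $1,\dots,L+1$, in which each node of level $i\le L$ has $d_i$ children. Join the roots of two copies by an edge, and let their last levels be $\partial_1$ and $\partial_2$. The result is a link.

**Lemma 2.** *As $n\to\infty$, the flux of this link converges to*
$$
\frac{f(r-p)}{f(p)}\,e^{\alpha s-\gamma p},\qquad\text{where}\quad(\alpha,\gamma)=\sum_{i=1}^{L-1}\frac{(\lambda_i,\lambda_{i+1})}{\max(\lambda_i,\lambda_{i+1})}. \tag{4}
$$
*The pairs $(\alpha,\gamma)$ obtained in this way come arbitrarily close to every point of $[1,\infty)^2$.*

*Proof.* In the second tree, let $z_i$ be the stationary probability that a node of level $i$ cooperates, so that $z_{L+1}=0$. Regard the first root as the parent of the second root, at level $0$, and put $z_0=1$.

At stationarity, the two flips of a node of level $i\le L$ have equal mean rates. Multiplied by the degree of the node, the mean rate of D→C is at most $z_{i-1}+d_iz_{i+1}$. That of C→D is at least $f_0d_i(z_i-z_{i+1})$. Hence
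$$
f_0z_i\le z_{i-1}/d_i+2z_{i+1}.
$$
Induction from $i=L$ down to $i=1$ gives $z_i=O(z_{i-1}/n)$, and so $z_i=O(n^{-i})$. The same bound holds for defectors in the first tree.

Let $\sigma$ be at level $i$ and let $\nu$ be a child of $\sigma$. Define $J_i^+$ as $k_\nu$ times the mean rate at which a defector at $\nu$ copies a cooperator at $\sigma$. Define $J_i^-$ as $k_\sigma$ times the mean rate at which a cooperator at $\sigma$ copies a defector at $\nu$.

Suppose $1\le i<L$. The event that $\sigma$ cooperates and $\nu$ defects has probability $z_i+O(z_{i+1})$. On this event, $\beta(g_\sigma-g_\nu)/\max(k_\sigma,k_\nu)$ is close to
$$
\Delta_i=\frac{\lambda_is-\lambda_{i+1}p}{\max(\lambda_i,\lambda_{i+1})}.
$$
The error is $O(1/n+x_\sigma+x_\nu)$, where $x_\sigma$ and $x_\nu$ are the fractions of cooperators among the children of $\sigma$ and of $\nu$. These fractions have means $z_{i+1}$ and $z_{i+2}$. Since $f$ is Lipschitz,
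$$
J_i^\pm=z_i\,f(\pm\Delta_i)+O(n^{-i-1}). \tag{5}
$$
The two roots have equal degrees, so the same estimate gives Eq. (5) for $J_0^+$, with $\Delta_0=r-p$. By the definition of pinning, Eq. (5) also holds for $J_L^-$, with $\Delta_L=-p$.

The balance at level $i$ now reads
$$
J_{i-1}^++O(d_iz_{i+1})=d_iJ_i^-+O(z_i).
$$
The two error terms account for copying C from a child and D from the parent. Put $m_i=d_1\cdots d_i\,z_i$ and $m_0=1$. Multiplying the balance by $d_1\cdots d_{i-1}$ gives
$$
m_i\,f(-\Delta_i)=m_{i-1}\,f(\Delta_{i-1})+O(1/n),\qquad 1\le i\le L.
$$
The flux is $m_L$, and $f(\Delta)/f(-\Delta)=e^\Delta$. This proves Eq. (4).

Finally, each term of the sum in Eq. (4) can be chosen independently as $(1,\kappa)$ or $(\kappa,1)$, with any rational $\kappa\in(0,1]$. Given $\alpha,\gamma\ge1$, use $\lfloor\alpha\rfloor$ terms of the first kind and $\lfloor\gamma\rfloor$ of the second. Choose the values of $\kappa$ to approximate the two fractional parts. ∎

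Thus a lone cooperator is transmitted through steeply falling degrees according to $S$, and through steeply rising degrees according to $P$. For a lone defector the corresponding payoffs are $T$ and $R$.

### E. Attainable biases

Let $\mathcal F$ be the set of strictly positive functions on $\Omega$ that are uniform limits of positive multiples of fluxes of bridges. If several bridges are placed in parallel between the same two ports, their interiors evolve independently and their fluxes add. Hence $\mathcal F$ is closed under positive linear combinations. It is also closed under strictly positive uniform limits.

The trees of Lemma 2 have many ports. The next lemma turns them into bridges.

**Lemma 3.** *If $a$ is the flux of a link and $b\in\mathcal F$, then $a\Lambda_b\in\mathcal F$.*

*Proof.* By continuity we may assume that $b$ is the flux of a bridge. Add two nodes $A_1,A_2$ to the link. Join every port in $\partial_i$ to $A_i$ by $m$ copies of the bridge, and attach $n$ leaves to every old port. The result is a bridge with ports $A_1,A_2$. Pin them to C and D, respectively, and regard the old ports as hubs.

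In the reduced chain, a hub that agrees with its $A_i$ flips at a rate bounded independently of $m$, because its $m$ bridges are in consensus. A cooperating hub in $\partial_2$ flips at the positive rate $m\,h(\bar u)b(\bar u)+O(1)$. A defecting hub in $\partial_1$ flips at the positive rate $m\,h(u)b(u)+O(1)$.

Let $\xi^*$ be the state in which every hub agrees with its $A_i$. It is reachable from all states, so the reduced chain has a unique stationary law $\mu_m$. Balancing the two flips of each hub gives $\mu_m(\xi^*)=1-O(1/m)$. For $X\in\partial_2$, the same balance then gives
$$
m\,h(\bar u)\,b(\bar u)\,\mu_m(\xi_X=\mathrm C)=h(u)\,e_X(\xi^*)+O(1/m).
$$
By Lemma 1(a), as $n\to\infty$ the flux of the new bridge tends to
$$
m\,b(u)\sum_{X\in\partial_2}\mu_m(\xi_X=\mathrm C)=\Lambda_b(u)\sum_{X\in\partial_2}e_X(\xi^*)+O(1/m).
$$
The last sum is $a(u)$. Letting $m\to\infty$ completes the proof. ∎

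**Proposition 2.** *There is a positive continuous function $\Lambda_0(u)$, with $\Lambda_0(0)=1$, that has the following property. For every finite sum*
$$
Q(y)=\sum_iw_i\,e^{\gamma_iy_1-\alpha_iy_2},\qquad w_i>0,\quad\alpha_i,\gamma_i\ge1, \tag{6}
$$
*the function $\Lambda_0(u)\,Q(y)/Q(-y)$ is a uniform limit on $\Omega$ of biases of bridges.*

*Proof.* Let $b_0$ be the flux of the path on four nodes, and put $b_*=\Lambda_{b_0}f(r-p)/f(p)$. Lemmas 2 and 3 show that $b_*e^{\alpha s-\gamma p}\in\mathcal F$ for all $\alpha,\gamma\ge1$. The bias of this function is $\Lambda_{b_*}e^{\gamma y_1-\alpha y_2}$.

A second use of Lemma 3, now with $a=b_0$, gives $b_0\Lambda_{b_*}e^{\gamma y_1-\alpha y_2}\in\mathcal F$. Taking positive combinations, $b_0\Lambda_{b_*}Q(y)\in\mathcal F$. Its bias is $\Lambda_0\,Q(y)/Q(-y)$, where $\Lambda_0$ is the bias of $b_0\Lambda_{b_*}$. Every bias equals one at $u=0$. ∎

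## IV. Mean field of stars

Take an odd number $M\ge3$ of hubs. Join every pair by a copy of one bridge, with flux $b$, and attach $n$ leaves to each hub. Since $M$ is odd, this network has even size for every second $n$.

When $j$ hubs cooperate, a defecting hub has $e_X=j\,b(u)$ and a cooperating hub has $e_X=(M-j)\,b(\bar u)$. In the reduced chain, $j$ therefore rises at rate $j(M-j)h(u)b(u)$ and falls at rate $j(M-j)h(\bar u)b(\bar u)$. This is a gambler's ruin problem with ratio $\Lambda=\Lambda_b$. It ends in full cooperation with probability
$$
V_j(\Lambda)=\sum_{i=0}^{j-1}\Lambda^{-i}\Big/\sum_{i=0}^{M-1}\Lambda^{-i}.
$$
By Lemma 1(b), as $n\to\infty$,
$$
\langle\rho\rangle\to\Phi_M(\Lambda_b,\psi),\qquad \Phi_M(\Lambda,\psi)=\sum_{j=0}^M\binom Mj\psi^j(1-\psi)^{M-j}\,V_j(\Lambda). \tag{7}
$$

For $0<j<M$, the function $V_j$ increases strictly from $0$ to $1$ as $\Lambda$ runs over $(0,\infty)$. Hence $\Phi_M$ increases strictly from $\psi^M$ to $1-(1-\psi)^M$. Also $\Phi_M(1,\psi)=\psi$.

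For $\Lambda\ge2$ we have $V_j\ge1-2^{-j}$, and for $\Lambda\le1/2$ we have $V_j\le2^{j-M}$. Therefore
$$
\Phi_M\ge1-\Big(1-\frac\psi2\Big)^M\ \text{ if }\Lambda\ge2,\qquad \Phi_M\le\Big(\frac{1+\psi}2\Big)^M\ \text{ if }\Lambda\le\frac12. \tag{8}
$$

We may also attach further bridges as *handles*, by identifying both ports with the same hub. No multiple edge arises, because the ports are at distance at least three. Under $\pi_\xi$ a handle is in consensus with its hub, so Eq. (7) is unchanged.

## V. Cooperation transitions

### A. Temperature curves

**Theorem 1.** *Fix a game with $T>0$ and $(R-P)(T-S)>0$, and let $\theta_0,\varepsilon>0$. Let $F_1,\dots,F_\ell:[\theta_0,\infty]\to[0,1]$ be continuous, with $F_i(\infty)=1/2$. Then there are arbitrarily large networks $G_1,\dots,G_\ell$ such that*
$$
\big|\langle\rho\rangle_{G_i}(\theta)-F_i(\theta)\big|<\varepsilon\qquad\text{for all }\theta\in[\theta_0,\infty]\text{ and all }i.
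$$
*The networks can be chosen with the same degree sequence, and with the same number of edges between each pair of degrees.*

*Proof.* We use $\beta\in[0,\beta_0]$ as the variable, where $\beta_0=1/(T\theta_0)$. Let $\Omega$ consist of the corresponding points $u$ and $\bar u$. Assume $\varepsilon<1$, and choose an odd $M\ge3$ such that $\psi^M$ and $(1-\psi)^M$ are below $\varepsilon/4$ on $\Omega$.

*The required bias.* Let $F$ be one of the targets, truncated to take values in $[\varepsilon/4,1-\varepsilon/4]$. By Sec. IV, the equation $\Phi_M(\Lambda^*,\psi)=F$ has a unique solution $\Lambda^*(\beta)>0$. The solution is continuous, by the continuity and strict monotonicity of $\Phi_M$. At $\beta=0$ we have $F=\psi=1/2$, so $\Lambda^*(0)=1$. Hence
$$
\omega(\beta)=\tfrac12\ln(\Lambda^*/\Lambda_0)
$$
vanishes at $\beta=0$ and extends to a continuous odd function on $[-\beta_0,\beta_0]$.

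*Its approximation.* Choose a positive continuous function $B$ on $[0,1]$ with $B(f(\beta))=e^{\omega(\beta)}$ for $|\beta|\le\beta_0$. Define
$$
Q_m(\beta)=\sum_{j=0}^m\binom mjB(j/m)\,e^{(j-m/2)\beta}.
$$
For our game,
$$
\gamma y_1-\alpha y_2=\beta\,[\gamma(R-P)-\alpha(T-S)].
$$
Since $(R-P)(T-S)>0$, the bracket takes every real value as $(\alpha,\gamma)$ ranges over $[1,\infty)^2$. So $Q_m$ has the form of Eq. (6), and replacing $y$ by $-y$ replaces $\beta$ by $-\beta$. Moreover,
$$
\frac{Q_m(\beta)}{[2\cosh(\beta/2)]^m}=\sum_{j=0}^m\binom mjB(j/m)\,f(\beta)^j\,[1-f(\beta)]^{m-j}.
$$
The right side is the $m$th Bernstein polynomial of $B$, evaluated at $f(\beta)$. The Bernstein polynomials of a continuous function converge to it uniformly on $[0,1]$ [16]. The denominator on the left is even in $\beta$, so, uniformly on $[0,\beta_0]$,
$$
\Lambda_0\,\frac{Q_m(\beta)}{Q_m(-\beta)}\longrightarrow\Lambda_0\,e^{2\omega(\beta)}=\Lambda^*(\beta).
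$$
By Proposition 2, for each $i$ there is therefore a bridge with flux $b_i$ such that $|\Phi_M(\Lambda_{b_i},\psi)-F_i|<\varepsilon/2$ on $[0,\beta_0]$.

*The networks.* Let $G_i$ be the network of Sec. IV built from the $i$th bridge. To each hub, also attach $(M-1)/2$ handles made from each of the other $\ell-1$ bridges. Use the same $n$ for all $i$.

Every $G_i$ then contains $\binom M2$ copies of each bridge, and every hub carries $M-1$ ports of each. The degree sequences agree, and so do the numbers of edges between pairs of degrees. Equation (7) gives the required accuracy for all large $n$ of the right parity. ∎

Together with Proposition 1, this settles which games allow arbitrary curves, among those in which a cooperating partner is never worse than a defecting one.

**Corollary.** *Suppose $T>0$, $R\ge S$ and $T\ge P$.*

*(a) If $S\ge T$, then $\langle\rho\rangle_G\ge1/2$ for every network and every $\theta>0$.*

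*(b) If $P\ge R$, then $\langle\rho\rangle_G\le1/2$ for every network and every $\theta>0$.*

*(c) Otherwise, for every $\theta_0>0$, the uniform limits of the curves $\langle\rho\rangle_G$ on $[\theta_0,\infty]$ are exactly the continuous $[0,1]$-valued functions equal to $1/2$ at infinity.*

*Proof.* In (a) we have $R\ge S\ge T\ge P$, and in (b) we have $T\ge P\ge R\ge S$, so Proposition 1 applies. In (c) we have $R>P$ and $T>S$, so Theorem 1 gives all the stated functions. No others occur, because every curve is continuous and equals $1/2$ at infinity. ∎

Case (c) contains every Prisoner's Dilemma, Snowdrift and Stag Hunt game with $T>0$. For $R=1$, $P=0$, $-1\le S\le1$ and $0<T\le2$, as in Ref. [7], the only exception is the triangle $S\ge T$ in the Harmony quadrant. In the rest of that quadrant, a suitable network makes defection win with probability close to one, although cooperation is the dominant strategy.

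For the games of Theorem 1, a target that oscillates between $0$ and $1$ gives a network with arbitrarily many local maxima and minima of cooperation.

The theorem also describes the thermodynamic limits for these games. Let $F:(0,\infty)\to[0,1]$ be a pointwise limit of continuous functions $F^{(j)}$, which we may take to be $[0,1]$-valued. Restrict $F^{(j)}$ to $[1/j,j]$, extend it continuously to the value $1/2$ at infinity, and apply Theorem 1 with $\theta_0=\varepsilon=1/j$. This gives networks of growing size whose curves converge pointwise to $F$. Conversely, every pointwise limit of cooperation curves is of this kind. In particular, discontinuous transitions can be placed at any finite set of temperatures, with any levels of cooperation between them.

### B. Phase boundaries

We now let the game vary as well. Recall that $y_1=(R-P)/(T\theta)$ and $y_2=(T-S)/(T\theta)$.

**Theorem 2.** *Let $\chi:(0,\infty)\to\mathbb R$ be continuous and nondecreasing. Let $K$ be a compact set of parameters $u$ on which $y_1>0$, $y_2>0$ and $y_2\ne\chi(y_1)$. For every $\varepsilon>0$ there are arbitrarily large networks $G$ such that, throughout $K$,*
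$$
\langle\rho\rangle_G>1-\varepsilon\ \text{ if }y_2<\chi(y_1),\qquad \langle\rho\rangle_G<\varepsilon\ \text{ if }y_2>\chi(y_1).
$$

*Proof.* The difference $\chi(y_1)-y_2$ is bounded away from zero on $K$. We may therefore assume that $\chi$ is smooth, with positive derivative, on a compact interval containing the values of $y_1$. For large $\kappa$, the function $e^{\kappa\chi(y_1)}$ is convex there. The function $e^{\kappa y_2}$ is also convex.

Approximate these two functions by maxima $E_1(y_1)$ and $E_2(y_2)$ of finitely many of their tangent lines. Both $E_1$ and $E_2$ are strictly increasing on $\mathbb R$. If the approximation is close enough, $E_1(y_1)-E_2(y_2)$ has the sign of $\chi(y_1)-y_2$ on $K$. Put
$$
E(y)=\max\{E_1(y_1),\,E_2(-y_2)\}.
$$
On $K$ we have $E_1(y_1)>E_1(-y_1)$ and $E_2(y_2)>E_2(-y_2)$. Hence $E(y)-E(-y)$ has the same sign as $E_1(y_1)-E_2(y_2)$, and it is bounded away from zero.

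Write $E(y)=\max_i(w_i+\gamma_iy_1-\alpha_iy_2)$, with $\alpha_i,\gamma_i\ge0$. The sum
$$
Q_m(y)=e^{y_1-y_2}\sum_ie^{m(w_i+\gamma_iy_1-\alpha_iy_2)}
$$
has the form of Eq. (6), and $m^{-1}\ln Q_m\to E$ uniformly on compact sets. Taking $m$ large in Proposition 2, we obtain a bridge whose bias on $K$ exceeds $2$ where $y_2<\chi(y_1)$ and is below $1/2$ elsewhere. Now choose $M$ large using Eq. (8), and then $n$ large using Eq. (7). ∎

For $R=1$, $P=0$ and fixed $0<\theta<\infty$, these boundaries are the curves $S=T\zeta(T)$ with $\zeta$ continuous and nondecreasing, within the region $T>0$, $S<T$. They need not be close to any straight line.

For fixed $S<0$ the ratio $S/T$ increases with $T$, so $\zeta$ can cross it many times. Raising the temptation can thus switch the outcome back and forth as often as desired. This last effect uses the factor $T$ in the denominator of Eq. (1).

## VI. Conclusion

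For the degree-normalized Fermi rule and any game with $T>0$, $R>P$ and $T>S$, we have characterized the uniform limits of cooperation–temperature curves away from zero temperature. The single optimum seen on random regular graphs [7] is one case of a much wider range of behavior. The degree sequence confines the transitions at $\theta=0$ to a finite list of lines. At a positive temperature it does not in general determine which strategy wins, even when the degree correlations are also given.

These are existence results. The networks are chosen after $\theta_0$ and $\varepsilon$, and we have not bounded their size or their degrees. The results concern the final consensus rather than metastable plateaus, and the proof uses the normalization by the larger degree. It remains open whether networks of bounded degree allow the same freedom, and whether the monotonicity of $\chi$ in Theorem 2 can be dropped.

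## Appendix: The slow dynamics of stars

We prove Lemma 1. Call a state of $H_n$ *calm* if every leaf agrees with its hub. Calm states correspond to the pairs $(\xi,\eta)$, which form a finite set independent of $n$. Constants may depend on $H$ and $\Omega$.

### 1. Time to reach a calm state

Each leaf copies its hub at rate at least $f_0$. We may therefore generate part of its updates by an independent Poisson clock of rate $f_0$. Let $N(\tau)$ be the number of leaves whose clock has not rung by time $\tau$. Until some hub flips, only these leaves can disagree with their hubs. During that period the hubs flip at total rate at most $[N(\tau)+O(1)]/n$.

Put $\tau_n=2f_0^{-1}\ln n$. Conditioning on the clocks and using Jensen's inequality, the probability that no hub flips by time $\tau_n$ is at least
$$
\exp\left(-\int_0^{\tau_n}\frac{\mathbb E N(\tau)+O(1)}{n}\,d\tau\right)\ge e^{-|Y|/f_0-o(1)}.
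$$
Also $\Pr[N(\tau_n)>0]\le|Y|/n$. From any starting state, the system is therefore calm at time $\tau_n$ with probability bounded away from zero. Repeating the argument shows that the mean time to reach a calm state is $O(\ln n)$.

### 2. The calm state reached

For a hub $X$ with a fraction $x$ of cooperating leaves, put $v_X=U(x)$ if $X$ holds C and $v_X=W(x)$ if it holds D.

Suppose $X$ holds C, and let $\Delta=rx+s(1-x)$. Its defecting leaves convert at total rate $n(1-x)[f(\Delta)+O(1/n)]$. The hub flips at rate $(1-x)f(-\Delta)+O(1/n)$, where the error includes copying from ordinary nodes. The drift of $v_X$ is thus
$$
(1-x)\big[f(\Delta)\,U'-f(-\Delta)\,(U-W)\big]+O(1/n).
$$
The bracket vanishes by Eq. (2). If $X$ holds D, the equation for $W$ gives the same conclusion. So $v_X$ has drift $O(1/n)$ in every state.

For a fixed $\xi$, consider
$$
\Pi_\xi=\prod_{X:\ \xi_X=\mathrm C}v_X\prod_{X:\ \xi_X=\mathrm D}(1-v_X).
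$$
Each transition changes at most one factor, so $\Pi_\xi$ also has drift $O(1/n)$. In a calm state it is the indicator that the hubs are in configuration $\xi$. Dynkin's formula and part 1 give, from any starting state,
$$
\Pr[\text{the first calm state has hub configuration }\xi]=\Pi_\xi(\text{start})+O\!\left(\frac{\ln n}{n}\right). \tag{A1}
$$

### 3. Averaging

The rest is the standard averaging argument for finite chains with two time scales [17], which we give for completeness. The limits in Lemma 1 are continuous in $u$. To prove uniform convergence, it therefore suffices to argue along an arbitrary sequence $u_n\to u$.

Delete the time spent outside calm states. This gives a Markov chain on the pairs $(\xi,\eta)$. Write its generator as $\mathcal L_n+n^{-1}\mathcal K_n$, where $\mathcal L_n$ contains the jumps that preserve $\xi$ and $n^{-1}\mathcal K_n$ those that change it.

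Excursions from the calm states begin at rate $O(1/n)$, so $\mathcal K_n$ is bounded. In a calm state, $\beta g_X/k_X$ tends to $r$ for a cooperating hub and to $p$ for a defecting hub. Hence $\mathcal L_n\to\mathcal L$, where $\mathcal L$ acts for each $\xi$ as the pinned dynamics.

Consider a hub $X$ with $j$ disagreeing neighbors in a calm state.

- If it holds D, it flips at rate $[jf(-p)+o(1)]/n$, after which $v_X=U(0)=\phi(u)+o(1)$.
- If it holds C, it flips at rate $[jf(-r)+o(1)]/n$, after which $1-v_X=1-W(1)=\phi(\bar u)+o(1)$.

By Eq. (A1), the total rate in $\mathcal K_n$ of changing exactly the hub $X$ tends to $j\,h(u)$ or $j\,h(\bar u)$, respectively. The rate of changing several hubs tends to zero. Averaging these limits over $\pi_\xi$ gives the rates in Eq. (3).

*Part (a).* Excursions begin at rate $O(1/n)$ and have mean length $O(\ln n)$. The stationary probability of the calm states therefore tends to one. The stationary law conditioned on them is stationary for $\mathcal L_n+n^{-1}\mathcal K_n$.

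Any limit point of these laws is stationary for $\mathcal L$, and so has the form $\mu'(\xi)\pi_\xi(\eta)$. Sum the stationarity equations over $\eta$, multiply by $n$ and pass to the limit. This shows that $\mu'$ is stationary for the reduced chain. Hence $\mu'=\mu$.

*Part (b).* Let $\mathcal V_n(\xi,\eta)$ be the probability of full cooperation from a calm state. It satisfies $(\mathcal L_n+n^{-1}\mathcal K_n)\mathcal V_n=0$. Any limit point $\mathcal V$ satisfies $\mathcal L\mathcal V=0$. For each $\xi$ the pinned dynamics has a single closed class, so $\mathcal V$ depends only on $\xi$.

For each $\xi$, choose a stationary law $\pi_\xi^n$ of $\mathcal L_n$ on the states with that hub configuration. By uniqueness, $\pi_\xi^n\to\pi_\xi$. Averaging the equation for $\mathcal V_n$ gives $\pi_\xi^n\mathcal K_n\mathcal V_n=0$. In the limit, $\mathcal V$ is harmonic for the reduced chain. It equals $1$ at full cooperation and $0$ at full defection, so $\mathcal V=V$.

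Under the initial condition (i), the hubs are asymptotically independent fair coins, and the fraction of cooperating leaves in each star tends to $1/2$ in probability. By Eq. (A1), the hubs in the first calm state are asymptotically independent, each cooperating with probability $\psi(u)$. The strong Markov property completes the proof. ∎
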